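\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}

\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\Ek}{\mathbb{E}_k}
\renewcommand{\hat}{\widehat}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[A Short Proof of the DML Theorem]{A Short Proof of the Double Machine
Learning Theorem for Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{footnotesize}
\textbf{Abstract.} \citet*{CCDDHN17} show that double machine learning (DML)
estimators of the average treatment effect (ATE) and of the average effect on
the treated (ATTE) are asymptotically normal and efficient, and that they yield
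uniformly valid confidence intervals. This note derives all of these
conclusions, for both parameters at once, from one identity. The ATTE score is
built from a treatment residual times an outcome residual, and the ATE score
from the same product plus its mirror image. The proof is elementary, and it
dispenses with two of the original conditions.

\end{footnotesize}

\section{Scores as Products of Residuals}\label{sec:scores}

Let $W=(Y,D,Z)$ collect an outcome, a treatment $D\in\{0,1\}$, and controls.
Write $g_0(D,Z)=\Ep[Y\mid D,Z]$ and $m_0(Z)=\Ep[D\mid Z]$, and put
$$
\zeta:=Y-g_0(D,Z),\qquad \nu:=D-m_0(Z),\qquad \tau:=g_0(1,Z)-g_0(0,Z).
$$
The target $\theta_0$ is either the ATE, $\Ep[\tau]$, or the ATTE,
$\Ep[\tau\mid D=1]$. To treat the two together, set
$$
S:=\begin{cases}\{0,1\}&\text{for the ATE},\\ \{0\}&\text{for the ATTE},\end{cases}
\qquad
T:=\sum_{d\in S}1\{D\neq d\}=\begin{cases}1&\text{for the ATE},\\ D&\text{for the ATTE}.\end{cases}
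$$
In both cases $\theta_0=\Ep[T\tau]/p_0$, where $p_0:=\Ep[T]$.

Let $\eta=(g,m,p)$ be a candidate value for $\eta_0=(g_0,m_0,p_0)$, with $p=1$
in the case of the ATE. We abbreviate $m(Z)$ to $m$. DML uses the doubly robust
scores of \citet{RR95} and \citet{Hahn98}, which for the ATE and the ATTE are,
respectively,
\begin{align*}
\psi(W;\theta,\eta)&=g(1,Z)-g(0,Z)+\frac{D(Y-g(1,Z))}{m}-\frac{(1-D)(Y-g(0,Z))}{1-m}-\theta,\\
\psi(W;\theta,\eta)&=\frac1p\left\{D(Y-g(0,Z))-\frac{m(1-D)(Y-g(0,Z))}{1-m}-D\theta\right\}.
\end{align*}
Introduce the two rescaled treatment residuals
\begin{equation}\label{eq:a}
a_1(m):=\frac{D-m}{m}=\frac Dm-1,\qquad a_0(m):=\frac{D-m}{1-m}=1-\frac{1-D}{1-m}.
\end{equation}
Collecting terms, we see that both scores take the form
$$
p\,\psi(W;\theta,\eta)=\sum_{d\in S}a_d(m)\,(Y-g(d,Z))-T\theta .
$$
Let $e_d:=g_0(d,Z)-g(d,Z)$, so that $Y-g(d,Z)=(D-d)\tau+\zeta+e_d$.
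\textit{Whatever the value of $m$}, we have $a_0(m)=1$ if $D=1$ and $a_1(m)=-1$
if $D=0$; that is, $a_d(m)(D-d)=1\{D\neq d\}$. This gives the identity on which
the note rests:
\begin{equation}\label{eq:key}
\boxed{\;p\,\psi(W;\theta,\eta)=T(\tau-\theta)+\sum_{d\in S}a_d(m)\,(\zeta+e_d).\;}
\end{equation}
The first term is free of $g$ and $m$, and in each remaining term $g$ and $m$
occupy different factors.

The individual products are familiar. The weight $a_0$ appears in
\citet{Abadie05}, and \citet{Chang18} multiplies it by an outcome residual.
\citet{MLZ22} use normalized versions of both products. \citet{LD04} explain
double robustness through the same products, with potential outcomes in place
of $Y$; see also \citet[Chapter 12]{Ding23}. Semiparametric inference from
products of residuals goes back at least to \citet{Robinson88}, and
\citet{RSR21} characterize parameters whose estimation bias is a product of two
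errors. Our contribution is to run the entire proof of the theorem below
through \eqref{eq:key}.

\section{Estimator and Result}

The data $(W_i)_{i=1}^N$ are independent draws from a law $P$. The number of
folds $K\geq2$ is fixed, and $N=nK$.

\begin{framed}
\noindent\textbf{Algorithm: The Cross-Fitted Estimator of \citet{CCDDHN17}}

\textbf{Step 1.} Independently of the data, split the indices at random into
folds $I_1,\dots,I_K$ of size $n$. Write $\Ek f:=n^{-1}\sum_{i\in I_k}f(W_i)$.

\textbf{Step 2.} Using only the observations outside $I_k$, fit $\hat g_k$ and
$\hat m_k$, and let $\hat p_k$ be the sample mean of $T$. With
$\hat\eta_k:=(\hat g_k,\hat m_k,\hat p_k)$, let $\check\theta_k$ solve
$\Ek\psi(W;\check\theta_k,\hat\eta_k)=0$.

\textbf{Step 3.} Report
$$
\tilde\theta_0:=\frac1K\sum_{k=1}^K\check\theta_k,\qquad
\hat\sigma^2:=\frac1K\sum_{k=1}^K\hat\sigma_k^2,\quad\text{where }
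\hat\sigma_k^2:=\Ek\psi^2(W;\tilde\theta_0,\hat\eta_k),
$$
and the interval
$\mathrm{CI}_n:=[\tilde\theta_0\pm\Phi^{-1}(1-\alpha/2)\hat\sigma/\sqrt N]$.
\end{framed}

If a denominator vanishes, the affected quantities may be defined arbitrarily;
the probability of this will tend to zero. Fix positive constants
$c,C,\varepsilon$ and positive sequences $\delta_n\to0$ and $\Delta_n\to0$, and
let $\|\cdot\|_q$ denote the $L^q(P)$ norm.

\begin{assumption}\label{ass}
Every $P$ in the class $\mathcal P$ satisfies the following. (i) Almost surely,
$\varepsilon\leq m_0(Z)\leq1-\varepsilon$. (ii) $\|\zeta\|_2\geq c$,
$\|Y\|_4\leq C$, and $\|g_0(d,Z)\|_4\leq C$ for $d=0,1$. (iii) For each $k$ and
$n\geq 2$, with probability at least $1-\Delta_n$, the fitted functions satisfy
$\varepsilon\leq\hat m_k\leq1-\varepsilon$ $P$-almost everywhere and, for
$d=0,1$,
$$
\|\hat m_k-m_0\|_2+\|\hat e_{d,k}\|_2\leq\delta_n,\qquad
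\|\hat m_k-m_0\|_2\,\|\hat e_{d,k}\|_2\leq\delta_nn^{-1/2},
$$
where $\hat e_{d,k}:=g_0(d,Z)-\hat g_k(d,Z)$.
\end{assumption}

\begin{remark}[Relation to the original conditions]
Assumption 2.1 of \citet{CCDDHN17} implies Assumption \ref{ass}. It requires
moments of order $q>4$ in place of order $4$, and it also imposes
$\Ep[\zeta^2\mid Z]\leq C$ and $\|\nu\|_2\geq c$. The theorem below therefore
contains their Theorem 2.1.
\end{remark}

The benchmark for efficiency is that of \citet[Theorem 1 and its proof]{Hahn98}.
He shows that, when the propensity score is unknown, the efficient score
(efficient influence function) for either parameter is
\begin{equation}\label{eq:hahn}
\psi^*=\frac1{p_0}\left\{T(\tau-\theta_0)+\frac{\Ep[T\mid Z]}{m_0(1-m_0)}\,\nu\zeta\right\},
\end{equation}
and that the semiparametric variance bound is $\Ep[(\psi^*)^2]$.

\begin{theorem}\label{thm}
Let $\theta_0$ be the ATE or the ATTE, and let
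$\sigma^2:=\Ep[\psi^2(W;\theta_0,\eta_0)]$. Under Assumption \ref{ass}, $\sigma$
is bounded away from zero and infinity over $\mathcal P$, and, as $N\to\infty$,
$$
\sup_{P\in\mathcal P}\,\sup_{x\in\mathbb R}
\left|\Pr_P\big(\sigma^{-1}\sqrt N(\tilde\theta_0-\theta_0)\leq x\big)-\Phi(x)\right|\to0 .
$$
The same is true with $\hat\sigma$ in place of $\sigma$, and hence
$$
\sup_{P\in\mathcal P}\left|\Pr_P(\theta_0\in\mathrm{CI}_n)-(1-\alpha)\right|\to0 .
$$
Finally, $\psi(W;\theta_0,\eta_0)=\psi^*$, so that $\tilde\theta_0$ attains
Hahn's bound.
\end{theorem}

The appendix deduces the theorem from \eqref{eq:key}, elementary inequalities,
and Lyapunov's central limit theorem on the line.

\section{Comparison with Earlier Proofs}

\citet{CCDDHN17} write out the case of the ATE, in five steps and a lemma. They
manipulate the score afresh for its mean-square error, for its bias, and for the
lower bound on its variance.\footnote{That lower bound uses
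$\Ep[\nu^2\zeta^2]\geq\Ep[\nu^2]\Ep[\zeta^2]$, which can fail. If $Z$ is a fair
$0$--$1$ variable, $m_0=1/2-Z/4$, and $\zeta$ is $Z$ times an independent random
sign, the two sides are $6/64$ and $7/64$. Their conclusion is unaffected, as
Step 2 of the appendix shows.} \citet{CCDDHNR18} obtain the result from a
general theorem on orthogonal scores, whose conditions on first and second
Gateaux derivatives have to be checked for each score. \citet{CNS23}, and
recently \citet{AF26}, use a Riesz representer to treat linear functionals of a
regression. The ATTE, with its estimated denominator, then calls for a further
argument. The shortest arguments we know are those of
\citet[Section 4]{Kennedy22} and \citet[Chapter 3]{Wager24}. They give the limit
law for the ATE at a fixed $P$ by expanding the estimation error and bounding
its first-order and second-order terms separately.

We retain the device common to all of these proofs, which is to condition on the
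training sample and compare the fitted score with the true one. It dates back at
least to \citet{Schick86}. The saving is in the work around this device.
Evaluating \eqref{eq:key} at $\eta_0$ gives the centering, the variance bounds,
and efficiency. Subtracting that case from the general one gives the remainder,
already factored. One expectation then controls the effect of the remainder on
both $\tilde\theta_0$ and $\hat\sigma$. No functional derivative, representation
theorem, joint limit law for the folds, or lemma on conditional convergence is
used. Since the proof never distinguishes between the two choices of $S$, the
ATTE needs no argument of its own.

\appendix

\section{Proofs}

\subsection*{Notation}
Sums over $d$ run over $S$. We write $A\lesssim B$ if $A\leq C'B$ for a constant
$C'$ that depends only on $C$ and $\varepsilon$. Note that $T\in\{0,1\}$ and
$\varepsilon\leq p_0\leq1$.

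\subsection*{Proof of Theorem \ref{thm}}
It suffices to prove convergence in distribution along an arbitrary sequence
$P=P_N\in\mathcal P$. Uniformity in $x$ then follows from the continuity of
$\Phi$, and uniformity in $P$ by letting $P_N$ nearly attain the supremum.

\medskip\noindent
\textbf{Step 1:} (Main step). Define
\begin{align*}
\phi&:=T(\tau-\theta_0)+H\zeta,\qquad H:=\sum_d a_d(m_0),\\
r_k&:=\sum_d\big\{(a_d(\hat m_k)-a_d(m_0))\,\zeta+a_d(\hat m_k)\,\hat e_{d,k}\big\}.
\end{align*}
By \eqref{eq:key}, $\phi=p_0\,\psi(W;\theta_0,\eta_0)$ and
\begin{equation}\label{eq:split}
\hat p_k\,\psi(W;\theta,\hat\eta_k)=\phi+r_k-T(\theta-\theta_0).
\end{equation}
In Steps 2 and 3 we verify that $\phi/p_0=\psi^*$ and that
\begin{gather}
\Ep\phi=0,\qquad \Ep\phi^2\geq\varepsilon^2c^2,\qquad \Ep\phi^4\lesssim1,\label{eq:phi}\\
Q_k:=n(\Ek r_k)^2+\Ek r_k^2=o_P(1).\label{eq:r}
\end{gather}
Thus $\sigma=\|\phi\|_2/p_0$ is bounded away from zero and infinity. By
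Chebyshev's inequality, $\Ek T$, $\hat p_k$, $\Ek\phi$, and $\Ek\phi^2$ are
within $O_P(n^{-1/2})$ of their means $p_0$, $p_0$, $0$, and $p_0^2\sigma^2$.
Averaging \eqref{eq:split} over $I_k$ and solving for $\theta$, we obtain, with
probability tending to one,
$$
\sqrt N(\tilde\theta_0-\theta_0)
=\frac1{\sqrt K}\sum_{k=1}^K\frac{\sqrt n\,\Ek(\phi+r_k)}{\Ek T}
=\frac1{\sqrt N}\sum_{i=1}^N\frac{\phi(W_i)}{p_0}+o_P(1).
$$
By \eqref{eq:phi} and Lyapunov's theorem,
$\sigma^{-1}\sqrt N(\tilde\theta_0-\theta_0)\rightsquigarrow N(0,1)$. Next, put
$\theta=\tilde\theta_0$ in \eqref{eq:split}. The triangle inequality for the
norm $(\Ek f^2)^{1/2}$ gives
$$
\big|\hat p_k\hat\sigma_k-(\Ek\phi^2)^{1/2}\big|
\leq(\Ek r_k^2)^{1/2}+|\tilde\theta_0-\theta_0|=o_P(1).
$$
Hence each $\hat\sigma_k/\sigma$, and so $\hat\sigma/\sigma$, tends to one in
probability. Slutsky's lemma yields the claims about $\hat\sigma$ and
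$\mathrm{CI}_n$.

\medskip\noindent
\textbf{Step 2:} (The true score). By \eqref{eq:a}, the terms $a_d(m_0)$ have
the sign of $\nu$ and absolute values in $[\varepsilon,1/\varepsilon]$, so
$\varepsilon\leq|H|\leq2/\varepsilon$. Together with $\|\tau\|_4\leq2C$,
$\|\zeta\|_4\leq2C$, and $|\theta_0|\leq2C/\varepsilon$, this gives
$\Ep\phi^4\lesssim1$. Since $\Ep[T\tau]=p_0\theta_0$ and
$\Ep[\zeta\mid D,Z]=0$, the two summands of $\phi$ are centered and
uncorrelated. Therefore $\Ep\phi=0$ and
$\Ep\phi^2\geq\Ep[H^2\zeta^2]\geq\varepsilon^2c^2$, which proves \eqref{eq:phi}.
Finally, summing $m_0(1-m_0)\,a_d(m_0)=\Pr(D\neq d\mid Z)\,\nu$ over $d$ gives
$m_0(1-m_0)H=\Ep[T\mid Z]\,\nu$, so $\phi/p_0=\psi^*$.

\medskip\noindent
\textbf{Step 3:} (The remainder). Condition on the partition, on the
observations outside $I_k$, and on any independent randomization used in
fitting. The observations in $I_k$ remain independent draws from $P$, while
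$\hat m_k$, $\hat e_{d,k}$, and $r_k$ become fixed functions, which we call $m$,
$e_d$, and $r$. The event $\mathcal E_k$ in Assumption \ref{ass}(iii) is also
determined. On that event, \eqref{eq:a} gives
$$
|a_d(m)|\leq\frac1\varepsilon,\qquad
|a_d(m)-a_d(m_0)|\leq\frac{|m-m_0|}{\varepsilon^2},\qquad
\big|\Ep[a_d(m)\mid Z]\big|\leq\frac{|m-m_0|}{\varepsilon}.
$$
The terms of $r$ that contain $\zeta$ have mean zero, $e_d$ depends only on $Z$,
and $(m-m_0)^2\leq|m-m_0|$. By the Cauchy--Schwarz inequality,
\begin{align}
|\Ep r|&=\Big|\sum_d\Ep[a_d(m)e_d]\Big|
\lesssim\sum_d\|m-m_0\|_2\|e_d\|_2\lesssim\delta_nn^{-1/2},\label{eq:bias}\\
\Ep r^2&\lesssim\|m-m_0\|_2\|\zeta\|_4^2+\sum_d\|e_d\|_2^2\lesssim\delta_n+\delta_n^2.\notag
\end{align}
So on $\mathcal E_k$ the conditional mean of $Q_k$ is
$n(\Ep r)^2+\operatorname{Var}(r)+\Ep r^2\lesssim\delta_n+\delta_n^2$.
Unconditionally, Markov's inequality now gives, for every $x>0$,
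$$
\Pr(Q_k>x)\leq\Delta_n+\Ep[Q_k1_{\mathcal E_k}]/x\to0 .
$$
This is \eqref{eq:r}, and the theorem is proved. \qed

\begin{remark}[Recovering Hahn's formula]
Like \citet{CCDDHN17}, we have taken the efficient score from \citet{Hahn98}. It
can also be recovered from \eqref{eq:key}, by the standard passage from a
second-order bias to a pathwise derivative \citep[Section 3.2]{Kennedy22}. Let
$s(W)$ be bounded with mean zero, let $dP_t=(1+ts)\,dP$ for small $|t|$, and let
$\theta_t,g_t,m_t$ be the parameters of $P_t$. Then
$$
m_t-m_0=\frac{t\,\Ep[\nu s\mid Z]}{1+t\,\Ep[s\mid Z]},\qquad
g_t(D,Z)-g_0(D,Z)=\frac{t\,\Ep[\zeta s\mid D,Z]}{1+t\,\Ep[s\mid D,Z]}.
$$
By Assumption \ref{ass}(i), $m_t-m_0$ and $g_t(d,Z)-g_0(d,Z)$, $d=0,1$, are
therefore $O(t)$ in $L^2(P_t)$. Apply \eqref{eq:key} and the first inequality in
\eqref{eq:bias} under $P_t$, with $\eta_0$ as the candidate value:
$$
O(t^2)=\Ep_{P_t}[p_0\,\psi(W;\theta_t,\eta_0)]
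=t\,\Ep[\phi s]-(\theta_t-\theta_0)(p_0+O(t)).
$$
Thus $\partial_t\theta_t|_{t=0}=\Ep[s\phi/p_0]$. Such functions $s$ are dense
among the mean-zero elements of $L^2(P)$. Hence $\phi/p_0$ is the unique
mean-zero gradient in the nonparametric model, that is, the efficient influence
function.
\end{remark}

\end{document}
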